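# Estimating equations and the attainable information bound in semiparametric mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the information bound is attainable in a mixture model with a Euclidean parameter $\beta$ and an unknown mixing density $\eta$. Suppose that the kernel is dominated and continuously differentiable in quadratic mean, that $\eta$ lies between two positive multiples of a working density, and that $(\beta,\eta)$ is identifiable. We show that one estimator is then efficient at every parameter value with nonsingular information. No sufficient statistic, smoothness of $\eta$, or regularity of the efficient score is needed.

We also treat wider classes of mixing densities, including all densities, under quadratic mean differentiability and continuity of the ordinary score in $\eta$. The Godambe information of the unbiased estimating functions is shown to be the lower semicontinuous envelope of the semiparametric information. Root-$n$ estimation at almost every $\beta$ and generic $\eta$ is possible exactly when some rate is possible and nondegenerate unbiased estimating functions exist. Given some rate, a nonsingular Godambe bound is attained for almost every $\beta$ and all $\eta$ in any prescribed $\sigma$-compact set. Counterexamples show that neither of these last two restrictions can be dropped.

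**Keywords and phrases:** Efficiency, estimating function, Godambe information, mixture model, working model.

## 1. Introduction

Semiparametric mixtures go back to Neyman and Scott (1948) and Kiefer and Wolfowitz (1956). One observes independent copies $X_1,\dots,X_n$ of a variable with distribution

$$P_{\beta,\eta}=\int K_\beta(\cdot\mid z)\,\eta(z)\,d\nu(z).\tag{1.1}$$

The Markov kernel $K_\beta$ is known up to a parameter $\beta$ in an open set $\Theta\subset\mathbb R^d$, and the density $\eta$ of the latent variable $Z$ is unknown. Frailty, random effects and measurement error models have this form. So does the two-component model of Ma and Yao (2015),

$$g(x)=(1-p)f(x;\alpha)+\tfrac p2\,\eta(|x-\mu|),\qquad \beta=(\mu,p,\alpha),\tag{1.2}$$

in which $Z$ is the absolute value of the symmetric error.

Ma and Yao exploited a useful feature of (1.2). Estimating equations built from a working density $\eta^*$ remain unbiased when $\eta^*$ is wrong. They derived the efficient score, observed that its use calls for either a correct guess or an estimate of $\eta$ and $\eta'$, and asked which other mixtures admit such estimators. This raises two general questions. Are equations that are unbiased for every $\eta$ a convenience of special models, or are they necessary for root-$n$ estimation? And can they be made to attain the information bound?

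A finite information bound does not settle either question. Ritov and Bickel (1990) gave semiparametric problems with finite bounds in which no polynomial rate is possible.

For mixtures, efficient estimators have been constructed when $z$ has a sufficient statistic (Lindsay, 1983; van der Vaart, 1988; Pfanzagl, 1990). Likelihood and Bayes procedures have been shown to be efficient in particular examples (van der Vaart, 1996; Franssen, Nguyen and van der Vaart, 2024). General constructions need regularity or estimability of the efficient score (Schick, 1986; Klaassen, 1987; Bhanja and Ghosh, 1992), or a well-behaved spanning sequence of moment functions (Newey, 2004). These conditions are hard to check, because the efficient score is usually defined by an ill-posed integral equation. It need not even be continuous in $\beta$. To our knowledge, attainability has remained open for a general kernel.

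We answer both questions under conditions on the model itself, for the classes of mixing densities described in Section 2.

1. The information in the unbiased estimating functions is the lower semicontinuous envelope, in $\eta$, of the semiparametric information (Theorem 1).
2. For almost every $\beta$ and generic $\eta$, no estimator improves on the resulting bound, and root-$n$ estimation requires such functions (Theorem 3 and Corollary 1).
3. For almost every $\beta$, wherever this information is nonsingular, an estimator with an arbitrarily slow known rate can be converted into a root-$n$ consistent one (Theorem 2). The bound is attained under an arbitrarily weak prescribed integrability condition on $\eta$ (Theorem 4).
4. Suppose the kernel is dominated and continuously differentiable in quadratic mean, the mixing densities are comparable to $\eta^*$, and $(\beta,\eta)$ is identifiable. Then the classical bound is attained at every point where the information is nonsingular (Theorem 5).

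Section 2 compares the two notions of information. Section 3 treats root-$n$ estimation and its limits, and Section 4 relates the construction to earlier work. Efficient estimators are given in Section 5 and applied to (1.2) in Section 6. Section 7 is a discussion. Regularity conditions and proofs are in the Appendix.

## 2. Information bounds

We describe the class of mixing densities by a size functional $W$:

$$H=\Big\{\eta\ge0:\int\eta\,d\nu=1,\ W(\eta)<\infty\Big\}.$$

The distance between $\eta,\rho\in H$ is $\int|\eta-\rho|\,d\nu+|W(\eta)-W(\rho)|$. This makes $H$ a Polish space. A property holds for *generic* $\eta$ if it holds on a dense $G_\delta$ subset of $H$.

Conditions C1 and C2 of Appendix A.1 concern $W$ and a working density $\eta^*\in H$. They hold for each of the following classes.

- **(A)** $W(\eta)=\int w\eta\,d\nu$, for a finite function $w\ge1$. The choice $w=1$ gives all densities.
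- **(B)** $Z\in[0,\infty)$, $\nu$ is Lebesgue measure, and $W(\eta)=\int\eta+\int\{(\sqrt\eta)'\}^2$. This gives the densities with finite Fisher information.
- **(C)** $W(\eta)=\operatorname{ess\,sup}\eta/\eta^*$, for a positive density $\eta^*$.

Condition C3 is differentiability in quadratic mean in $\beta$, with score $S=S_{\beta,\eta}$. Condition C4 is continuity of this score in $\eta$.

The nuisance tangent space $\Lambda$ is the closure in $L^2(P_{\beta,\eta})$ of the functions $E\{a(Z)\mid X\}$, with $a$ bounded and centered. Let $\Lambda^\perp$ be its orthogonal complement among the mean zero functions. The efficient score $S_{\rm eff}$ is the projection of $S$ on $\Lambda^\perp$, and the semiparametric information is $I(\beta,\eta)=E(S_{\rm eff}S_{\rm eff}^{\rm T})$. We write $\mathbb P_n$ for the sample average and call $\widehat\beta$ *efficient* at $(\beta,\eta)$ if

$$\sqrt n(\widehat\beta-\beta)=\sqrt n\,\mathbb P_nI^{-1}S_{\rm eff}+o_P(1).$$

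The unbiased estimating functions at $\beta$ form the space

$$\Psi_\beta=\{\psi:\ E_{\beta,\rho}\psi=0\text{ and }E_{\beta,\rho}\psi^2<\infty\text{ for all }\rho\in H\}.$$

Let $S_G$ be the projection of $S$ on the closure of $\Psi_\beta$ in $L^2(P_{\beta,\eta})$. The *Godambe information* is $G(\beta,\eta)=E(S_GS_G^{\rm T})$. When it is nonsingular, $G^{-1}$ is the infimum of the sandwich covariance matrices of unbiased estimating equations (Godambe, 1960). Since $\Psi_\beta\subset\Lambda^\perp$, we have $G\le I$. The inequality can be strict, and both matrices can jump in $\beta$.

**Example 1.** Let $X=Z+B$, where $Z$ has an arbitrary distribution on the integers and $B$ is an independent Bernoulli$(\beta)$ variable. The solutions of $E(\psi\mid Z)=0$ are the multiples of $s^x$, where $s=-(1-\beta)/\beta$. If $\beta\ne1/2$, this function has infinite variance under some $\eta$, so $G(\beta,\cdot)=0$. But $I(\beta,\eta)>0$ whenever $Es^{2Z}<\infty$ and $Es^Z\neq0$.

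**Example 2.** Let $Z\in\{0,1\}$ and $X=(Y,\,Z+B\bmod 2)$, where $Y\sim N(\beta,1)$, $B\sim{\rm Bernoulli}(\beta)$ and $Z$ are independent. Then $\beta$ is identifiable. At $\beta=1/2$ the distribution of $X$ is free of $\eta$, whereas $G=I=1+4\{1-2\eta(1)\}^2$. Hence no estimator attains either bound at $\beta=1/2$ for all positive $\eta$.

Our first result gives the exact relation between $G$ and $I$. Upper and lower limits as $\rho\to\eta$ include the value $\rho=\eta$.

**Theorem 1.** *Assume C1–C4 and fix $\beta\in\Theta$.*

*(a) For all $\eta\in H$ and $h\in\mathbb R^d$,*
$$h^{\rm T}G(\beta,\eta)h=\liminf_{\rho\to\eta}h^{\rm T}I(\beta,\rho)h.$$

*(b) $G(\beta,\eta)=I(\beta,\eta)$ for generic $\eta$. In class (C), equality also holds whenever $\eta/\eta^*$ is bounded away from zero.*

*(c) If $E_{\beta,\eta}(\psi S^{\rm T})$ is nonsingular for some $\psi\in\Psi_\beta^d$ and some $\eta\in H$, then $G(\beta,\cdot)$ is nonsingular on a dense open set. Otherwise it is singular everywhere.*

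Thus any information that estimating equations miss can be destroyed by an arbitrarily small change of $\eta$.

## 3. Semiparametric estimators and properties

### 3.1. A family of estimating functions

One sequence of estimating functions serves all mixing densities. We use $|\cdot|$ for the norms of $\mathbb R^d$ and $\ell^2$.

**Proposition 1.** *Under C1–C3 there is a jointly measurable function $\boldsymbol\psi_b(x)\in\ell^2$ such that, for all $b\in\Theta$ and $\eta\in H$:*

*(i) $E_{b,\eta}\boldsymbol\psi_b=0$ and $E_{b,\eta}|\boldsymbol\psi_b|^2\le W(\eta)$;*

*(ii) the coordinates of $\boldsymbol\psi_b$ span a dense subspace of $\Psi_b$ in $L^2(P_{b,\eta})$.*

The coordinates are projections computed under the working density. We put $\boldsymbol\psi_b=0$ for $b\notin\Theta$.

### 3.2. A root-n consistent estimator

The function $\boldsymbol\psi_b$ is only measurable in $b$, so a Taylor expansion is unavailable. We average over $b$ instead. Write $[y]_L=y\min(1,L/|y|)$, and let $\operatorname{avg}$ denote a Lebesgue average in $b$. Define

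$$F_n(c,h)=\operatorname*{avg}_{|b-c|\le h}\ \mathbb P_n[\boldsymbol\psi_b]_{1/h}.$$

Let $\widetilde\beta$ be a preliminary estimator and $r_n\to0$ a known sequence.

**Step 1.** Set $c_0=\widetilde\beta$ and $h_i=2^{-i}\max(r_n^{1/2},n^{-1/4})$.

**Step 2.** While $h_i\ge n^{-1/2}$, let $c_{i+1}$ be a measurable minimizer of the continuous function $|F_n(c,h_i)|$ over $|c-c_i|\le h_i$. Call the last iterate $\check\beta$.

**Theorem 2.** *Under C1–C3 there is a Lebesgue null set $N\subset\Theta$, not depending on $\eta$, with the following property. Let $\beta\notin N$ and $\eta\in H$. If $G(\beta,\eta)$ is nonsingular and $\widetilde\beta-\beta=O_P(r_n)$ under $P_{\beta,\eta}$, then $\check\beta-\beta=O_P(n^{-1/2})$.*

### 3.3. Necessity of estimating equations

Let $T_n$ be any sequence of estimators, regular or not. Fix $c\in\mathbb R^d$ and a bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Put

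$$R_n(\beta,\eta)=E_{\beta,\eta}\,\ell\{\sqrt n\,c^{\rm T}(T_n-\beta)\}.$$

Let $R(\beta,\eta)=\int\ell\,dN(0,c^{\rm T}G^-c)$ if $c$ is in the range of $G=G(\beta,\eta)$, and $R(\beta,\eta)=\sup\ell$ otherwise.

**Theorem 3.** *Assume C1–C4.*

*(a) For every $(\beta,\eta)$ and every neighborhood $\mathcal U$ of it, $\liminf_n\sup_{\mathcal U}R_n\ge R(\beta,\eta)$.*

*(b) For almost every $\beta$, we have $\limsup_nR_n(\beta,\eta)\ge R(\beta,\eta)$ for generic $\eta$.*

Say that an estimator has *generic rate* $r_n$ if, for almost every $\beta$, its error is $O_P(r_n)$ for generic $\eta$.

**Corollary 1.** *Under C1–C4, an estimator with generic rate $n^{-1/2}$ exists if and only if both of the following hold.*

*(a) Some estimator has some generic rate $r_n\to0$.*

*(b) For almost every $\beta$, there are $\psi\in\Psi_\beta^d$ and $\eta\in H$ with $E_{\beta,\eta}(\psi S^{\rm T})$ nonsingular.*

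In particular, if an estimator is root-$n$ consistent throughout the model, then nondegenerate unbiased estimating equations exist at almost every $\beta$.

## 4. Relation to existing estimators

Several familiar constructions produce elements of $\Psi_\beta$, subject to integrability. They include conditional scores (Lindsay, 1983), the working model scores of Tsiatis and Ma (2004), and functional differencing (Bonhomme, 2012). In (1.2) they include the centered odd functions of Maiboroda and Sugakova (2011) and Ma and Yao (2015). By Proposition 1, all are $L^2$ limits of linear combinations of the coordinates of $\boldsymbol\psi_\beta$.

The link between linearity in $\eta$ and unbiasedness is due to Bickel (1982). Amari and Kawanabe (1997) developed the geometry of $\Psi_\beta$ and showed, under regularity assumptions, that estimating functions lose no information in mixtures. Example 1 shows that some assumption is needed, and Theorem 1 describes what holds in general. Argañaraz and Escanciano (2023, 2025) characterize informative orthogonal moments at a given distribution, and give support conditions under which they are free of the latent distribution. Corollary 1 instead derives such moments from the performance of an arbitrary estimator.

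Some tools below are borrowed. Lemma 2 is a saddle point argument in the spirit of Huber (1964). Theorem 3(b) combines an almost everywhere bound of the kind introduced by Le Cam (1953) with a category argument, as used by Putter and van Zwet (1996). The ridge weighting in Step 3 follows Carrasco and Florens (2000), and Step 4 plays the role of Le Cam's discretization. Proposition 2 hides mass in the tails, as in Bahadur and Savage (1956).

## 5. Semiparametric efficient estimators

### 5.1. Attaining the Godambe bound

We measure how well $\eta$ is dominated by the working density through

$$\tau_\eta(t)=\inf\{W(u):u\ge0,\ \eta\le t\eta^*+u\}.$$

For every $\eta\in H$, $\tau_\eta(t)\to0$ as $t\to\infty$. Fix any positive function $\omega(t)\to0$, and let

$$H_\omega=\{\eta\in H:\tau_\eta=O(\omega)\}.$$

In class (C), $H_\omega=H$. In class (A) with $w=1$, the choice $\omega(t)=1/\log(2+t)$ covers every $\eta$ with finite Kullback–Leibler divergence from $\eta^*$. In general, every $\sigma$-compact subset of $H$ lies in some $H_\omega$ (Lemma 1).

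Let $\gamma_n\to0$ be deterministic, and let $u_1,\dots,u_d$ be the coordinate vectors of $\mathbb R^d$.

**Step 3.** For each $b$, let $\widehat\Sigma=\mathbb P_n\boldsymbol\psi_b\boldsymbol\psi_b^{\rm T}$. Let $\widehat D$ have columns $\sqrt n\,\mathbb P_n(\boldsymbol\psi_b-\boldsymbol\psi_{b+u_l/\sqrt n})$, $l=1,\dots,d$. Put

$$\widehat Q=(\widehat\Sigma+\gamma_n)^{-1}\widehat D,\qquad\widehat G(b)=\widehat Q^{\rm T}\widehat D,\qquad\widehat\beta(b)=b+\widehat G(b)^{-1}\widehat Q^{\rm T}\mathbb P_n\boldsymbol\psi_b.$$

Throughout, the inverse of a singular matrix in an algorithm is taken to be zero.

**Step 4.** Let $\widehat\beta$ and $\widehat G$ be the entrywise medians of $\widehat\beta(b)$ and $\widehat G(b)$, for $b$ uniform on the ball $|b-\check\beta|\le n^{-1/2}$.

**Theorem 4.** *Assume C1–C3. For each $\omega$ there is a sequence $\gamma_n$ with the following property. Let $\beta\notin N$ and $\eta\in H_\omega$, let $G(\beta,\eta)$ be nonsingular, and let $\widetilde\beta-\beta=O_P(r_n)$. Then $\widehat G\to G$ in probability, and*

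$$\sqrt n(\widehat\beta-\beta)=\sqrt n\,\mathbb P_nG^{-1}S_G+o_P(1).\tag{5.1}$$

*In particular, the limit distribution is $N(0,G^{-1})$, and $\widehat\beta$ is efficient if $G=I$.*

Steps 1–4 do not estimate $\eta$, which need not be identifiable. In class (C), identifiability of $\beta$ supplies the preliminary rate.

**Corollary 2.** *Let $H$ be class (C). Suppose that the joint law of $(X,Z)$ under $\eta^*$ is differentiable in quadratic mean in $\beta$, and that $P_{\beta,\eta}$ determines $\beta$. Then C1–C4 hold, and one estimator satisfies (5.1) for all $\beta\notin N$ and all $\eta\in H$ with $G(\beta,\eta)$ nonsingular.*

In this setting the upper bound holds on all of $H$ and matches Theorem 3(b). Example 2 satisfies the assumptions, so the null set cannot be removed.

### 5.2. Efficiency at every parameter value

The obstruction in Example 2 is that $\eta$ is not identifiable. When it is, no exceptional set is needed. Let $H^\circ$ be the set of densities for which $\eta/\eta^*$ is bounded away from zero and infinity, with unspecified bounds.

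**Theorem 5.** *Let $K_\beta(\cdot\mid z)$ have a density $k(x;\beta,z)$, and let $\eta^*$ be a positive density. Suppose that $\beta\mapsto\{k(x;\beta,z)\eta^*(z)\}^{1/2}$ is continuously differentiable in $L^2$, and that $(\beta,\eta)\mapsto P_{\beta,\eta}$ is one-to-one on $\Theta\times H^\circ$. Then there is an estimator that is efficient at every point of $\Theta\times H^\circ$ at which $I$ is nonsingular.*

The estimator takes Newton steps with a plug-in efficient score. Each step starts from the point of the current confidence ball at which the trace of the plug-in information is *largest*. Because information is upper semicontinuous, this choice forces the plug-in score to converge, even where the efficient score is discontinuous in $\beta$.

### 5.3. A limit to attainability

When all mixing densities are allowed, $H_\omega$ cannot be replaced by $H$ in Theorem 4.

**Proposition 2.** *There is a model in class (A) with $w=1$ and $d=1$, satisfying C1–C4, with the following properties. At all $(\beta,\eta)$ with $\eta>0$, we have $G=I>0$, and one estimator is root-$n$ consistent at all these points. Yet for every $\beta$, every estimator fails to be efficient for generic $\eta$.*

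## 6. The two-component model

In (1.2) we can use the explicit coordinates

$$\psi_{j,\beta}(x)=a_j(x-\mu)-(1-p)\int a_j(y-\mu)f(y;\alpha)\,dy,\tag{6.1}$$

where the $a_j$ are smooth odd functions. These are bounded and Lipschitz in $\beta$, so neither $N$ nor $\omega$ is needed.

**Corollary 3.** *In model (1.2) with $0<p<1$, let $f(\cdot;\alpha)$ be differentiable in quadratic mean and let $H$ be class (B). One estimator satisfies (5.1) at every $(\beta,\eta)$ at which $G$ is nonsingular and $P_{\beta,\eta}$ determines $\beta$. If in addition $\eta>0$ almost everywhere, it is efficient.*

Thus the bound derived by Ma and Yao (2015) is attained with no smoothness of $\eta$ beyond finite Fisher information, and without estimating $\eta'$.

## 7. Discussion

For the mixtures considered here, equations that are unbiased under a wrong working model are generically necessary for root-$n$ estimation, and their best sandwich variance bounds all estimators. Linearity in $\eta$ enters through the minimax argument of Lemma 2. The resulting exact unbiasedness removes the need for a fast estimator of $\eta$.

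Our results are asymptotic existence theorems. The general tuning sequences are not explicit, and we make no claim about computation or finite samples. We assume that the mixing distributions are dominated by one measure $\nu$, which may have atoms. Discrete mixing distributions with unrestricted support points are not covered. Nor do the results say whether the maximum likelihood estimator is efficient under the assumptions of Theorem 5.

## Appendix

### A.1. Regularity conditions

All $\sigma$-fields are countably generated and $\nu$ is $\sigma$-finite. The laws $P_{b,\eta}$ have densities $g_{b,\eta}=q_{b,\eta}^2$ with respect to a probability measure $\lambda$. We write $K_bu$ for the density obtained by putting $u$ in place of $\eta$ in (1.1). The norm $\|\cdot\|$ is that of $L^2(\lambda)$, also for vector valued functions.

**C1.** On the nonnegative cone of $L^1(\nu)$, $W$ is positively homogeneous, subadditive and lower semicontinuous, and $W(u)\ge\int u\,d\nu$. For each $\eta\in H$, the bounded $a\ge0$ with $W(a\eta)<\infty$ span a dense subspace of $L^2(\eta)$.

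**C2.** There is $\eta^*\in H$ such that $\lim_{t\to\infty}\limsup_{\rho\to\eta}\tau_\rho(t)=0$ for every $\eta\in H$.

**C3.** For each $\eta\in H$, the map $b\mapsto q_{b,\eta}\in L^2(\lambda)$ is Fréchet differentiable, with derivative $\frac12S_{b,\eta}q_{b,\eta}$.

**C4.** For each $b$, the map $\eta\mapsto S_{b,\eta}q_{b,\eta}$ is continuous from $H$ to $L^2(\lambda)$.

The second part of C1 gives $\Psi_\beta\subset\Lambda^\perp$. Condition C2 gives $P_{b,\eta}\ll P_{b,\eta^*}$.

*Verification of C1 and C2.* Condition C1 is immediate for (A) and (C). For (B), use convexity of Fisher information, weak lower semicontinuity of the Sobolev norm $\|\cdot\|_{1,2}$, and squares of bounded Lipschitz functions for $a$. Condition C2 is checked as follows.

- In (A), take any positive $\eta^*\in H$. Then $\tau_\rho(t)=\int w(\rho-t\eta^*)_+\,d\nu$. By Scheffé's lemma, $\rho\to\eta$ implies $\int w|\rho-\eta|\,d\nu\to0$.
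- In (B), take a positive continuous $\eta^*\in H$. Convergence in $H$ implies Sobolev convergence of square roots. If $v$ is smooth with bounded support, then $\rho\le2v^2+2(\sqrt\rho-v)^2$. Hence $\tau_\rho(t)\le2\|\sqrt\rho-v\|_{1,2}^2$ once $t\eta^*\ge2v^2$. Take $v$ close to $\sqrt\eta$.
- In (C), $\tau_\rho(t)=0$ for $t\ge W(\rho)$.

*A criterion for C3 and C4.* Suppose that for each $\eta$ the joint law of $(X,Z)$ is differentiable in quadratic mean, with score $s$. This property passes to the marginal law, with score $S=E(s\mid X)$ (Bickel et al., 1993, Proposition A.5.5). So C3 holds.

Put $J(z)=E(|s|^2\mid Z=z)$ and suppose that $\int(1+J)|\rho-\eta|\,d\nu\to0$. Then $g_\rho\to g_\eta$ and $S_\rho g_\rho\to S_\eta g_\eta$ in $L^1$. Also $|S_\rho|^2g_\rho\le E_\rho(|s|^2\mid X)g_\rho$, and the right side converges in $L^1$ to a function that vanishes where $g_\eta$ does. Vitali's theorem gives $S_\rho q_\rho\to S_\eta q_\eta$.

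Thus C4 holds in class (A) if $J/w$ is bounded. In class (C), differentiability of the joint law under $\eta^*$ gives both C3 and C4, since $\eta/\eta^*$ is bounded.

**Lemma 1.** *Assume C1 and C2.*

*(a) $H$ is Polish, each point has a base of convex open neighborhoods, and $(1-t)\eta+t\rho\to\eta$ as $t\downarrow0$.*

*(b) For $\psi\in\Psi_\beta$ there is $C$ such that $E_{\beta,\eta}\psi^2\le CW(\eta)$ for all $\eta\in H$.*

*(c) Every $\sigma$-compact subset of $H$ lies in some $H_\omega$.*

*Proof.* (a) The graph of a lower semicontinuous function is a $G_\delta$ set, and $H$ is isometric to such a graph. By lower semicontinuity, the convex sets $\{\rho:\int|\rho-\eta|<\epsilon,\ W(\rho)<W(\eta)+\epsilon\}$ form a base at $\eta$. The last assertion follows from convexity of $W$.

(b) Otherwise there are $v_j\ge0$ with $W(v_j)\le2^{-j}$ and $\int\psi^2K_\beta v_j\,d\lambda\ge1$. After normalization, $\sum v_j$ is an element of $H$ under which $\psi$ has infinite variance.

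(c) On a compact set $H_j$, C2 and monotonicity in $t$ give $\omega_j(t)=\sup_{H_j}\tau_\eta(t)\to0$. Take any positive $\omega\to0$ with $\omega\ge\sum2^{-j}\min(1,\omega_j)$. ∎

Whenever $E_{\beta,\rho}|\psi|^2\le CW(\rho)$ for all $\rho$, the definition of $\tau_\eta$ gives

$$E_{\beta,\eta}|\psi|^21(|\psi|>L)\le t\,E_{\beta,\eta^*}|\psi|^21(|\psi|>L)+C\tau_\eta(t).\tag{A.1}$$

### A.2. Proof of Theorem 1

Fix $\beta$ and $h$, and drop $\beta$ from the notation. Put $s_\rho=h^{\rm T}S_\rho$ and

$$\mathcal L(\psi,\rho)=2E_\rho(\psi s_\rho)-E_\rho\psi^2.$$

This is concave in $\psi$. It is affine in $\rho$, because $S_\rho g_\rho$ is the $L^1$ derivative of $g_{b,\rho}$. Moreover $h^{\rm T}G(\rho)h=\sup_{\psi\in\Psi}\mathcal L(\psi,\rho)$.

**Lemma 2.** *Let $U$ be a neighborhood of $\eta$ and let $\kappa>h^{\rm T}G(\eta)h$. There are $\rho\in U$ and a bounded function $a$ such that $\rho(1+ta)\in H$ for small $|t|$ and*
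$$E_\rho\big[s_\rho+E_\rho\{a(Z)\mid X\}\big]^2<\kappa.$$

*Proof.* Suppose not. By Lemma 1 and C4, we may take $U$ open and convex, with $E_\rho s_\rho^2\le M^2$ on $U$. Let $\rho_1=\eta,\rho_2,\dots$ be dense in $U$. Let $\Psi^{(m)}$ consist of the functions with mean zero and finite variance under each of $P_{\rho_1},\dots,P_{\rho_m}$.

Take $\rho=\sum_{i\le m}\pi_i\rho_i$, with positive weights summing to one. Every linear combination $a$ of the functions $\rho_i/\rho-1$ is bounded and has $\rho(1+ta)\in H$ for small $|t|$. Let $\psi$ be the residual of $s_\rho$ after projection on the corresponding scores $g_{\rho_i}/g_\rho-1$. Then $\psi\in\Psi^{(m)}$, and by assumption $\mathcal L(\psi,\rho)=E_\rho\psi^2\ge\kappa$.

Consider the convex set

$$\mathcal C=\{y\in\mathbb R^m:\text{ for some }\psi\in\Psi^{(m)},\ y_i\le\mathcal L(\psi,\rho_i)\text{ for all }i\le m\}.$$

We have shown that $\sup_{\mathcal C}\pi^{\rm T}y\ge\kappa$ for $\pi$ in the open simplex. Since $y_i\le M^2$ on $\mathcal C$, mixing a boundary point $\pi$ with the uniform vector extends this to the closed simplex. The set $\mathcal C$ is stable under decreasing coordinates. By separation, $(\kappa,\dots,\kappa)$ therefore lies in its closure.

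Choose $\psi_m\in\Psi^{(m)}$ with $\mathcal L(\psi_m,\rho_i)\ge\kappa-1/m$ for all $i\le m$. The Cauchy–Schwarz inequality gives $E_{\rho_i}\psi_m^2\le(2M+1)^2$. A diagonal subsequence converges weakly in each $L^2(P_{\rho_1}+\dots+P_{\rho_i})$. The limits are compatible and define a function $\psi$ with

$$E_{\rho_i}\psi=0,\qquad E_{\rho_i}\psi^2\le(2M+1)^2,\qquad\mathcal L(\psi,\eta)\ge\kappa.$$

Fatou's lemma extends the second moment bound to every $\rho\in U$. Then $|E_\rho\psi-E_{\rho_i}\psi|\le2(2M+1)\|q_\rho-q_{\rho_i}\|$, so $E_\rho\psi=0$ on $U$. For any $\rho\in H$, some mixture $(1-t)\eta+t\rho$ with $t>0$ lies in $U$. Hence $\psi\in\Psi$, and $h^{\rm T}G(\eta)h\ge\kappa$, a contradiction. ∎

We now prove the theorem. For $\psi\in\Psi$, (A.1) and C2 show that $\rho\mapsto\psi q_\rho$ is continuous into $L^2(\lambda)$. By C4, $\mathcal L(\psi,\cdot)$ is continuous, so $h^{\rm T}Gh$ is lower semicontinuous. Together with $G\le I$ and Lemma 2, this proves (a).

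For bounded $a$, the function $[E_\rho\{a(Z)\mid X\}-E_\rho a(Z)]q_\rho$ is continuous in $\rho$, by Vitali's theorem. Thus $h^{\rm T}Ih$ is an infimum of continuous functions and is upper semicontinuous. The set $\{h^{\rm T}(I-G)h<\epsilon\}$ is therefore open. It is dense by (a) and the lower semicontinuity of $h^{\rm T}Gh$. Intersecting over coordinate vectors $h$ and rational $\epsilon>0$ proves the first part of (b).

If $\eta/\eta^*$ is bounded below in class (C), then $\rho/\eta$ is bounded for all $\rho\in H$. Hence $\Lambda^\perp=\Psi$, which proves the second part.

For (c), note that $G(\eta)$ is nonsingular exactly when $\det E_\eta(\psi S_\eta^{\rm T})\ne0$ for some $\psi\in\Psi^d$. This determinant is continuous in $\eta$ and polynomial along segments. If it is nonzero at $\eta_0$, then for any $\eta$ it is nonzero at $(1-t)\eta+t\eta_0$ for all small $t>0$. ∎

### A.3. Proof of Proposition 1 and a continuity lemma

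Write $q_b^*=q_{b,\eta^*}$, and consider the convex set

$$B_b=\{\psi\in\Psi_b:E_{b,\eta}\psi^2\le W(\eta)\text{ for all }\eta\in H\}.$$

*A closure property.* Suppose $b_i\to b$, $\psi_i\in B_{b_i}$, and $\psi_iq^*_{b_i}\to v$ weakly in $L^2(\lambda)$. Define $\psi=v/q_b^*$ on $A=\{q_b^*>0\}$. We claim that $\psi\in B_b$.

Fix $\eta$. Along a subsequence, $\psi_iq_{b_i,\eta}$ has a weak limit $y$ with $\|y\|^2\le W(\eta)$, and $q_{b_i,\eta}/q^*_{b_i}\to q_{b,\eta}/q_b^*$ almost everywhere on $A$. By Egorov's theorem, $A$ is exhausted by sets on which this convergence is uniform and the limit is bounded. Hence $y=\psi q_{b,\eta}$ on $A$. It follows that $E_{b,\eta}\psi^2\le W(\eta)$ and

$$E_{b,\eta}\psi=\int yq_{b,\eta}\,d\lambda=\lim E_{b_i,\eta}\psi_i=0.$$

This proves the claim. In particular, $B_b$ is closed in $L^2(P_{b,\eta^*})$.

*Construction.* Let $\phi_1,\phi_2,\dots$ be the rational simple functions over a countable generating algebra. Let $\psi_{j,b}$ be the point of $B_b$ nearest to $\phi_j$ in $L^2(P_{b,\eta^*})$, and let $d_j(b)$ be the distance. Put $\boldsymbol\psi_b=(2^{-j}\psi_{j,b})_{j\ge1}$. Property (i) is clear.

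The $\psi_{j,b}$ are dense in $B_b$, because the projection is continuous and onto. A sequence in $B_b$ that converges in $L^2(P_{b,\eta^*})$ converges in $P_{b,\eta}$-probability and is bounded in $L^2(P_{b,\eta})$. It therefore converges weakly there. Closed subspaces are weakly closed, so Lemma 1(b) gives (ii).

*Measurability.* Let $b_i\to b$. Along any subsequence on which $\psi_{j,b_i}q^*_{b_i}$ has a weak limit $v$, the claim gives

$$\liminf d_j(b_i)^2\ge\|v-\phi_jq_b^*\|^2=\|v1_{A^c}\|^2+E_{b,\eta^*}(\psi-\phi_j)^2\ge d_j(b)^2.$$

So $d_j$ is lower semicontinuous. If also $d_j(b_i)\to d_j(b)$, equality holds throughout. Then $v=\psi_{j,b}q_b^*$ and the convergence is strong. Thus $\psi_{j,b}q_b^*$ is a continuous function of the pair $(b,d_j(b))$.

It follows that $V_b=\boldsymbol\psi_bq_b^*$ is a bounded Borel map into a separable $L^2$ space. Such a map has a jointly measurable version, obtained from countably valued approximations with uniform errors $2^{-i}$. The same holds for $q_b^*$, and hence for $\boldsymbol\psi_b$. ∎

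Define $\Delta_\eta(b,\beta)=\|\boldsymbol\psi_bq_{b,\eta}-\boldsymbol\psi_\beta q_{\beta,\eta}\|$.

**Lemma 3.** *There is a null set $N$ such that, for all $\beta\notin N$ and $\eta\in H$,*

$$\operatorname*{avg}_{|b-\beta|\le h}\Delta_\eta(b,\beta)\to0\quad\text{as }h\to0.\tag{A.2}$$

*For each $\omega$ there is a sequence $e_n\to0$, with $e_n\ge n^{-1/4}$, such that for all $\beta\notin N$, $\eta\in H_\omega$ and $M>0$,*

$$\operatorname*{avg}_{|b-\beta|\le M/\sqrt n}\Delta_\eta(b,\beta)+\big\|\boldsymbol\psi_\beta1(|\boldsymbol\psi_\beta|>n^{1/4})q_{\beta,\eta}\big\|=o(e_n).\tag{A.3}$$

*Proof.* Put $\zeta_\beta(L)=\|V_\beta1(|\boldsymbol\psi_\beta|>L)\|$. We first show that, for $b$ near $\beta$ and all $t,L\ge1$,

$$\Delta_\eta(b,\beta)\le C\Big[\tau_\eta(t)^{1/2}+t^{1/2}\big\{\|V_b-V_\beta\|+\zeta_\beta(L)+L|b-\beta|\big\}\Big],\tag{A.4}$$

where $C$ depends only on $(\beta,\eta)$.

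Let $\eta\le t\eta^*+u$, and put $y_b=\min(q_{b,\eta}/q_b^*,\sqrt{2t})$, with $0/0=0$. Where the ratio exceeds $\sqrt{2t}$, we have $g_{b,\eta}\le2K_bu$. Hence $\|\boldsymbol\psi_bq_{b,\eta}-V_by_b\|^2\le2W(u)$, and likewise at $\beta$. Next,

$$\|V_by_b-V_\beta y_\beta\|\le\sqrt{2t}\,\{\|V_b-V_\beta\|+\zeta_\beta(L)\}+L\|q_\beta^*(y_b-y_\beta)\|.$$

Since $q_b^*y_b=\min(q_{b,\eta},\sqrt{2t}\,q_b^*)$, the last norm is at most $2\sqrt{2t}\,\|q_b^*-q_\beta^*\|+\|q_{b,\eta}-q_{\beta,\eta}\|$. Now C3 gives (A.4).

By Lebesgue's differentiation theorem for Bochner integrals, the Borel functions

$$a_n(\beta)=\sup_{h\le n^{-1/4}}\ \operatorname*{avg}_{|b-\beta|\le h}\|V_b-V_\beta\|+\zeta_\beta(n^{1/4})+n^{-1/4}$$

tend to zero almost everywhere. By Egorov's theorem, they do so uniformly on nonempty sets $A_1,A_2,\dots$ whose union has null complement $N$. For $\beta\notin N$, (A.2) follows from (A.4) by letting $h\to0$, then $L\to\infty$, then $t\to\infty$.

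Put $\delta_n=\sum_i2^{-i}\min(1,\sup_{A_i}a_n)$. Then $n^{-1/4}\le\delta_n\to0$, and $a_n(\beta)=O(\delta_n)$ off $N$. Let $e_n=\{\delta_n+\omega(1/\delta_n)\}^{1/4}$. With $t=1/\delta_n$ and $L=n^{1/4}$, (A.4) and (A.1) show that the left side of (A.3) is $O(e_n^2)$. ∎

### A.4. Proof of Theorem 2

We use only C3, properties (i) and (ii), and (A.2). Write $P=P_{\beta,\eta}$, $q_b=q_{b,\eta}$ and $q=q_\beta$. By (ii) and the nonsingularity of $G$, the map $D=E(\boldsymbol\psi_\beta S^{\rm T})$ is injective. Hence $|Dv|\ge\sigma|v|$ for some $\sigma>0$.

For $|b-\beta|\le3h$ and small $h$, put $\chi=[\boldsymbol\psi_b]_{1/h}$ and $\delta=(q-q_b)/h$. Unbiasedness gives

$$h^{-1}P\chi=h^{-1}\int(\chi-\boldsymbol\psi_b)q_b^2\,d\lambda+\int\chi(q+q_b)\delta\,d\lambda.\tag{A.5}$$

The first term has norm at most $\int|\boldsymbol\psi_b|^21(|\boldsymbol\psi_b|>1/h)q_b^2\,d\lambda\le W(\eta)$. Also $\|\chi q\|\le\|\chi q_b\|+\|\delta\|$. Therefore

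$$|P\chi|\le Ch,\qquad P|\chi|^2\le C.\tag{A.6}$$

Consider a sequence along which $h\to0$, $(b-\beta)/h\to v$ and $\Delta_\eta(b,\beta)\to0$. Then $\delta\to-\frac12v^{\rm T}Sq$ in $L^2$. Along a subsequence, $q_b\to q$ and $\boldsymbol\psi_bq_b\to\boldsymbol\psi_\beta q$ almost everywhere. The first term of (A.5) tends to zero, because $|\boldsymbol\psi_b|^2q_b^2$ is uniformly integrable. The function $\chi(q+q_b)$ is bounded in $L^2$ and tends almost everywhere to $2\boldsymbol\psi_\beta q$. By Vitali's theorem, the second term tends to $-Dv$.

By (A.2), the proportion of $b$ in the ball for which $\Delta_\eta(b,\beta)$ exceeds a given positive number tends to zero. Using (A.6) for those $b$, we obtain

$$\operatorname*{avg}_{|b-\beta|\le3h}|P\chi+D(b-\beta)|=o(h).$$

Consequently

$$\sup_{|c-\beta|\le2h}|F_n(c,h)+D(c-\beta)|\le h\epsilon(h)+\xi_n(h).$$

Here $\epsilon(h)\to0$ is deterministic, and $\xi_n(h)=3^d\operatorname{avg}_{|b-\beta|\le3h}|(\mathbb P_n-P)\chi|$. By (A.6), $E\xi_n(h)\le Cn^{-1/2}$.

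Fix $M\ge1$. By Markov's inequality and a geometric sum, the following hold with probability at least $1-C/M-o(1)$:

- $|c_0-\beta|\le h_0$;
- $h_i\epsilon(h_i)+\xi_n(h_i)\le\sigma h_i/4$ whenever $h_i\ge M/\sqrt n$.

If $|c_i-\beta|\le h_i$ at such a step, then $\beta$ is a candidate in the minimization. This gives $\sigma|c_{i+1}-\beta|\le\sigma h_i/2$. By induction, $|c_i-\beta|\le M/\sqrt n$ at the first $i$ with $h_i<M/\sqrt n$. The remaining steps move the iterate by at most $2M/\sqrt n$ in total. ∎

### A.5. Proofs of Theorem 3 and Corollary 1

Let $r<R(\beta,\eta)$, and let $U$ be an open neighborhood of $\eta$. Choose $h$ and $\kappa>h^{\rm T}Gh$ with $\int\ell\,dN\{0,(c^{\rm T}h)^2/\kappa\}>r$. Take $\rho$ and $a$ from Lemma 2, and put $\rho_t=\rho(1+ta)$.

For small $t$, $\rho_t$ is a mixture of two fixed members of $H$, with positive weights affine in $t$. Hence $(b,t)\mapsto P_{b,\rho_t}$ is differentiable in quadratic mean at $(\beta,0)$. The submodel $t\mapsto P_{\beta+th,\rho_t}$ has information $i_0<\kappa$. Adjoin to each observation an independent $N(t\sqrt{\kappa-i_0},1)$ variable, which raises the information to $\kappa$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives a finite set $\mathcal T$ such that

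$$\liminf_n\max_{t\in\mathcal T}R_n(\beta+th/\sqrt n,\ \rho_{t/\sqrt n})>r.\tag{A.7}$$

Since $\rho_t\in U$ for small $t$, this proves (a).

For $U$ in a countable base of $H$, an integer $m$ and a rational $r$, define the closed set

$$F_{U,m,r}=\{b:R_n(b,\rho)\le r\text{ for all }\rho\in U,\ n\ge m\}.$$

Almost every $\beta$ is a density point of each of these sets that contains it. Fix such a $\beta$.

If $\beta\in F_{U,m,r}$, then $R(\beta,\eta)\le r$ for all $\eta\in U$. Indeed, otherwise (A.7) holds. By density, each $\beta+th/\sqrt n$ is within $o(n^{-1/2})$ of a point of $F_{U,m,r}$. Moving to that point changes the law of the sample by $o(1)$ in total variation. As $\ell$ is bounded and uniformly continuous, $R_n$ changes by $o(1)$. This contradicts (A.7).

The sets $E_{m,r}=\{\eta:R_n(\beta,\eta)\le r\text{ for all }n\ge m\}$ are closed, so a generic $\eta$ lies on none of their boundaries. For such $\eta$, if $\limsup R_n(\beta,\eta)<r$, then $\eta$ is interior to some $E_{m,r}$. The preceding paragraph gives $R(\beta,\eta)\le r$. This proves (b).

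In Corollary 1, sufficiency follows from Theorems 1(c) and 2. Necessity of (a) is clear. If (b) fails at $\beta$, then for every $\eta$ some coordinate vector lies outside the range of $G(\beta,\eta)$. Apply Theorem 3(b) to the $d$ coordinate vectors, with $\ell(x)=x^2/(1+x^2)$. For all such $\beta$ outside a null set, $\sqrt n(T_n-\beta)$ fails to be tight for generic $\eta$. Two dense $G_\delta$ sets intersect, so (b) is necessary. ∎

### A.6. Proof of Theorem 4

We use only C3, properties (i) and (ii), (A.3), and the root-$n$ consistency of $\check\beta$. Keep the notation of A.4, write $P_b=P_{b,\eta}$, and take $\gamma_n=e_n^{1/3}$.

*Expansion at a deterministic point.* Let $b=\beta+v/\sqrt n$, where $v=v_n$ is bounded and $\Delta_\eta(b,\beta)\le e_n$. Put

$$\phi=\boldsymbol\psi_\beta1(|\boldsymbol\psi_\beta|\le n^{1/4}),\qquad s_{n,v}=2\sqrt n\,(q_b-q)/q\quad\text{on }\{q>0\}.$$

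By C3, $s_{n,v}-v^{\rm T}S\to0$ in $L^2(P)$. By (A.3),

$$\|(\boldsymbol\psi_b-\phi)q_b\|\le\Delta_\eta(b,\beta)+\|(\boldsymbol\psi_\beta-\phi)q\|+n^{1/4}\|q_b-q\|=O(e_n).$$

Since $P_b\boldsymbol\psi_b=0$, it follows that under $P_b^n$

$$\sqrt n\,\mathbb P_n\boldsymbol\psi_b=\sqrt n(\mathbb P_n-P_b)\phi+O_P(e_n),\qquad\mathbb P_n|\boldsymbol\psi_b-\phi|^2=O_P(e_n^2).$$

By contiguity, both statements hold under $P^n$. They also hold with $b=\beta$. Further,

$$\sqrt n(P_b-P)\phi=E(\phi s_{n,v})+\sqrt n\int\phi(q_b-q)^2d\lambda=E(\boldsymbol\psi_\beta s_{n,v})+O(e_n).$$

Define $\mathcal A:\ell^2\to L^2(P)$ by $\mathcal Ay=y^{\rm T}\boldsymbol\psi_\beta$. Its adjoint is $\mathcal A^*s=E(\boldsymbol\psi_\beta s)$. We have proved

$$\sqrt n\,\mathbb P_n\boldsymbol\psi_b=\sqrt n\,\mathbb P_n\boldsymbol\psi_\beta-\mathcal A^*s_{n,v}+O_P(e_n).\tag{A.8}$$

Because $P|\phi|^4\le n^{1/2}W(\eta)$, the Hilbert–Schmidt norm of $(\mathbb P_n-P)\phi\phi^{\rm T}$ is $O_P(n^{-1/4})$. Hence $\widehat\Sigma=\mathcal A^*\mathcal A+O_P(e_n)$.

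*The weights.* Call $v$ *good* if $\Delta_\eta(\cdot,\beta)\le e_n$ at $b$ and at each $b+u_l/\sqrt n$. Along any bounded sequence of good points, (A.8) gives $\widehat D=\mathcal A^*S_n+O_P(e_n)$. Here $S_n$ has components $s_{n,v+u_l}-s_{n,v}$, so $S_n\to S$ in $L^2(P)$. Operators act componentwise. The resolvent identity gives

$$\widehat Q=Q_n+O_P(e_n/\gamma_n^2)=Q_n+o_P(1),\qquad Q_n=(\mathcal A^*\mathcal A+\gamma_n)^{-1}\mathcal A^*S_n.$$

The matrix $Q_n$ is deterministic, and $e_nQ_n\to0$.

The contractions $\mathcal A\mathcal A^*(\mathcal A\mathcal A^*+\gamma_n)^{-1}$ converge strongly to the projection on the closure of the range of $\mathcal A$. By (ii), $\mathcal AQ_n\to S_G$ in $L^2(P)$. No rate is needed for $S_n\to S$. It follows that

$$\widehat G(b)=E\{(\mathcal AQ_n)S_n^{\rm T}\}+o_P(1)=G+o_P(1).$$

The right side of (A.8) is $O_P(1)$, so also

$$\sqrt n\,\widehat Q^{\rm T}\mathbb P_n\boldsymbol\psi_b=\sqrt n\,\mathbb P_n\mathcal AQ_n-E\{(\mathcal AQ_n)s_{n,v}\}+o_P(1)=\sqrt n\,\mathbb P_nS_G-Gv+o_P(1).$$

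Thus $\widehat\beta(b)$ satisfies (5.1) along every bounded sequence of good points.

*The median.* By (A.3), the measure of the set of $|v|\le M$ that are not good tends to zero. Fix $\epsilon>0$, and consider the set of $|v|\le M$ at which the remainder in (5.1) for $\widehat\beta(b)$, or the error of $\widehat G(b)$, exceeds $\epsilon$. By Fubini's theorem, its measure tends to zero in probability. In the coordinate $v$, the ball in Step 4 has radius one. It lies in $\{|v|\le M\}$ with probability close to one when $M$ is large. The conclusions therefore pass to the medians. ∎

### A.7. Proof of Corollary 2

Conditions C1–C4 were verified in A.1, and $H_\omega=H$. It remains to construct $\widetilde\beta$.

For distributions of $X$, put $d_X(P,Q)=\sum2^{-j}|P(A_j)-Q(A_j)|$, where $\{A_j\}$ is a countable generating algebra. Define $d_Z$ likewise for mixing densities. Let compact sets $\Theta_m$ increase to $\Theta$, and put

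$$H_m=\{\eta\in H:\eta\le m\eta^*\},\qquad\mathcal M_m=\Theta_m\times H_m.$$

On $H_m$, convergence in $d_Z$ is weak* convergence of $\eta/\eta^*$, so $\mathcal M_m$ is compact. The map $(b,\rho)\mapsto P_{b,\rho}$ is $d_X$-continuous on $\mathcal M_m$, being continuous in $\rho$, and continuous in $b$ uniformly in $\rho$.

Let $\widehat m$ be the least $m$ for which some point of $\mathcal M_m$ has $d_X(P_{b,\rho},\mathbb P_n)<n^{-1/4}$. Let $(\widetilde\beta,\widetilde\eta)$ be the first such point in a countable dense subset, with an arbitrary default if none exists.

Let $m_0$ be the least $m$ for which the image of $\mathcal M_m$ contains the true law $P$. The images are compact and $d_X(\mathbb P_n,P)=O_P(n^{-1/2})$. So with probability tending to one, $\widehat m=m_0$ and $d_X(P_{\widetilde\beta,\widetilde\eta},P)\le2n^{-1/4}$.

Let $r_{m,n}$ be the largest value of $|b-b'|$ over pairs of points of $\mathcal M_m$ whose laws are within $2n^{-1/4}$. Compactness and identifiability give $r_{m,n}\to0$. Hence $\widetilde\beta-\beta=O_P(r_n)$, with $r_n=n^{-1/4}+\sum_m2^{-m}\min(1,r_{m,n})\to0$. Apply Theorem 4. ∎

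### A.8. Proof of Theorem 5

Now let $H_m$ be the set of densities with $1/m\le\eta/\eta^*\le m$. Apply the construction of A.7 to the first $\lfloor\sqrt n\rfloor$ observations. Since $\widehat m=m_0$ with probability tending to one, it suffices to construct an estimator for each fixed $\mathcal M_m$. Both parameters are identifiable. Hence there is a deterministic $r_n\to0$, with $r_n\ge n^{-1/4}$, such that

$$|\widetilde\beta-\beta|+d_Z(\widetilde\eta,\eta)\le r_n$$

with probability tending to one.

*Continuity of the ordinary score.* Let $(b_i,\rho_i)\to(b,\rho)$ in $\Theta\times H_m$. If $F_i\to F$ in $L^1(\lambda\times\nu)$, then weak* convergence and dominated convergence give

$$\int F_i\,\frac{\rho_i}{\eta^*}\,d\nu\to\int F\,\frac{\rho}{\eta^*}\,d\nu\quad\text{in }L^1(\lambda).$$

Apply this to $k\eta^*$, $sk\eta^*$ and $|s|^2k\eta^*$, where $s$ is the joint score. The Vitali argument of A.1 shows that $q_{b,\rho}$ and $S_{b,\rho}q_{b,\rho}$ are jointly continuous in $L^2(\lambda)$. For bounded $\mathbb R^d$-valued $a$, the same holds for

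$$U_a(b,\rho)=S_{b,\rho}q_{b,\rho}-K_b(a\eta^*)/q_{b,\rho},$$

whose last term is bounded by a constant multiple of $q_{b,\rho}$.

*Convergence of the efficient score.* Write $\widetilde S_{b,\rho}$ for the efficient score. The members of $H_m$ have mutually bounded ratios, so $\Lambda^\perp$ is the same set $\Psi_b$ for all of them. In particular, $\widetilde S_{b,\rho}$ has mean zero and uniformly bounded variance under $P_{b,\eta}$, for $b\in\Theta_m$ and $\rho,\eta\in H_m$. Also,

$$\operatorname{tr}I(b,\rho)=\inf_a\|U_a(b,\rho)\|^2=\sup_{\psi\in\Psi_b^d}E_{b,\rho}(2\psi^{\rm T}S_{b,\rho}-|\psi|^2).$$

The first expression is jointly upper semicontinuous. The second is lower semicontinuous in $\rho$ for fixed $b$. We claim that

$$(b_i,\rho_i)\to(\beta,\eta),\quad\operatorname{tr}I(b_i,\rho_i)\ge\operatorname{tr}I(\beta,\rho_i)\quad\Longrightarrow\quad\widetilde S_{b_i,\rho_i}q_{b_i,\rho_i}\to\widetilde S_{\beta,\eta}q_{\beta,\eta}.\tag{A.9}$$

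Indeed, the hypotheses give $\liminf\operatorname{tr}I(b_i,\rho_i)\ge\operatorname{tr}I(\beta,\eta)$. At every point, Pythagoras' theorem gives $\|U_a-\widetilde Sq\|^2=\|U_a\|^2-\operatorname{tr}I$. By continuity of $U_a$, the upper limit of the $L^2$ distance in (A.9) is at most $2\|U_a(\beta,\eta)-\widetilde S_{\beta,\eta}q_{\beta,\eta}\|$. This can be made arbitrarily small, which proves the claim. It follows also that $I(b_i,\rho_i)\to I(\beta,\eta)$.

*Uniform linearization.* We next find deterministic $A_n\to\infty$ and $\epsilon_n\to0$ with the following property. Let $(\beta,\eta),(b,\rho)\in\mathcal M_m$, with $h\le r_n$, $|b-\beta|\le2h$ and $d_Z(\rho,\eta)\le r_n$. Then $\chi=[\widetilde S_{b,\rho}]_{A_n/h}$ satisfies

$$|E_{\beta,\eta}\chi-I(b,\rho)(\beta-b)|\le\epsilon_nh,\qquad\|\chi(q_{\beta,\eta}-q_{b,\eta})\|\le\epsilon_n.\tag{A.10}$$

First hold $A_n=A$ fixed and take any sequence of such configurations. By compactness, we may assume that both parameter points converge to one point, with root density $q_0$ and score $S_0$, and that $(\beta-b)/h\to v$. Continuity of the derivative gives

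$$\delta=(q_{\beta,\eta}-q_{b,\eta})/h\to\delta_0=\tfrac12v^{\rm T}S_0q_0\quad\text{in }L^2(\lambda).$$

Write $\psi=\widetilde S_{b,\rho}$. Since $\|\psi q_{b,\eta}\|\le C$, we have $h\psi\to0$ in measure on $\{q_0>0\}$. Together with $|h\chi|\le A$, this gives $\|h\chi\delta\|\to0$ and $\|\delta1(|\psi|>A/h)\|\to0$. Now

$$h^{-1}E_{\beta,\eta}\chi=h^{-1}\int(\chi-\psi)q_{b,\eta}^2\,d\lambda+2\int\chi q_{b,\eta}\delta\,d\lambda+\int h\chi\delta^2\,d\lambda.$$

The first term has norm at most $C^2/A$, and the third tends to zero. The second equals $2\int\psi q_{b,\eta}\delta_0\,d\lambda+o(1)$.

The ratio $q_{b,\eta}/q_{b,\rho}$ is at most $m$ and tends to one in measure on $\{q_0>0\}$. So the second term also equals

$$2\int\psi q_{b,\rho}\delta_0\,d\lambda+o(1)=I(b,\rho)(\beta-b)/h+o(1).$$

Uniformly over configurations, the first error in (A.10) is thus at most $\{C^2/A+o(1)\}h$, and the second is $o(1)$. Letting $A_n\to\infty$ slowly enough proves (A.10). We may take $\epsilon_n\ge n^{-1/8}$.

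*The estimator.* Put $\kappa_n=\epsilon_n^{-1/2}$ and $h_i=2^{-i}r_n$. Let $J$ be the first index with $h_J\le\kappa_n/\sqrt n$. From the unused observations, form disjoint blocks of sizes $n_i=\lceil\sqrt n/h_i\rceil$ for $i<J$. Their total size is at most $2n/\kappa_n+J=o(n)$. The remaining observations form block $J$.

Start from $c_0=\widetilde\beta$. For $i=0,\dots,J$, let $b_i$ maximize $\operatorname{tr}I(b,\widetilde\eta)$ over $\{b\in\Theta_m:|b-c_i|\le h_i\}$. Upper semicontinuity provides a Borel choice of maximizer. If the set is empty, choose $b_i$ arbitrarily. Let $\overline\chi_i$ be the average of $\chi_i=[\widetilde S_{b_i,\widetilde\eta}]_{A_n/h_i}$ over block $i$, and put

$$c_{i+1}=b_i+I(b_i,\widetilde\eta)^{-1}\overline\chi_i.$$

The estimator is $c_{J+1}$.

Suppose $|c_i-\beta|\le h_i$ and $d_Z(\widetilde\eta,\eta)\le r_n$. Then $\beta$ is a candidate in the maximization. By (A.9), $I(b_i,\widetilde\eta)\to I(\beta,\eta)$, uniformly over all such configurations. By (A.10),

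$$c_{i+1}-\beta=I(b_i,\widetilde\eta)^{-1}(\overline\chi_i-P_{\beta,\eta}\chi_i)+O(\epsilon_nh_i),\tag{A.11}$$

and $P_{\beta,\eta}|\chi_i|^2$ is bounded. Conditionally on the earlier blocks, Chebyshev's inequality bounds the probability of $|c_{i+1}-\beta|>h_{i+1}$ by $C/(n_ih_i^2)\le C/(\sqrt n\,h_i)$. The sum over $i<J$ is $O(1/\kappa_n)$. Hence $|c_J-\beta|\le h_J$ with probability tending to one.

For $i=J$, the remainder in (A.11) is $O(\epsilon_n^{1/2}n^{-1/2})$. The function $\chi_Jq_{b_J,\eta}$ equals $\widetilde S_{b_J,\widetilde\eta}q_{b_J,\widetilde\eta}$ times a factor that is at most $m$ and tends to one in measure on $\{q_{\beta,\eta}>0\}$. Therefore (A.9) and the second part of (A.10) give $\chi_J\to S_{\rm eff}$ in $L^2(P_{\beta,\eta})$, in probability. Block $J$ is independent of $\chi_J$ and has $n-o(n)$ observations. A last application of Chebyshev's inequality turns (A.11) into the efficient expansion. ∎

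### A.9. Proof of Proposition 2

Let $\Theta=(1/4,1/2)$ and $Z=(j,k)$, with $j\ge1$ and $k\ge0$. Put $\epsilon_0=0$, $\epsilon_k=4^{-k}$ for $k\ge1$, and $p_{jk}=\epsilon_k^2/j^2$. We observe $X=(j,Y)$. Given $Z=(j,k)$, $Y$ equals a symbol $\dagger_k$ with probability $p_{jk}$, and is otherwise Bernoulli$(\beta+\epsilon_k)$. The joint score is bounded, and C1–C4 hold by A.1.

Let $\chi_j$ vanish outside stratum $j$, with

$$\chi_j(j,y)=y-\beta\quad(y=0,1),\qquad\chi_j(j,\dagger_k)=-\epsilon_k(1-p_{jk})/p_{jk}.$$

Then $E(\chi_j\mid Z)=0$ and $E\{\chi_j^2\mid Z=(j,k)\}\le1+j^21(k\ge1)$. So $\chi_j\in\Psi_\beta$.

If $\eta>0$, every element of $\Lambda^\perp$ is a multiple of $\chi_j$ on stratum $j$. Hence $G=I>0$ and

$$S_{\rm eff}=\sum_jc_j\chi_j,\qquad c_j=\frac{\sum_k\eta(j,k)(1-p_{jk})}{E\chi_j^2}.$$

The linear equation $\mathbb P_n\chi_1=0$ gives a root-$n$ consistent estimator.

Fix $\beta$ and an estimator $T_n$. Put $f_n(\rho)=E_{\beta,\rho}\arctan\{\sqrt n(T_n-\beta)\}$. A generic $\eta$ has the following three properties.

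- It is positive.
- For infinitely many $j$, $\eta(j,0)>1/j$ and $\sum_{k\ge1}\eta(j,k)<j^{-3}$.
- It lies on the boundary of none of the closed sets $\{\rho:|f_n(\rho)|\le r\text{ for all }n\ge m\}$, with $r$ rational.

The second property is generic because, for each $j_0$, the set where the inequalities hold for some $j\ge j_0$ is open and dense. For these $j$, the displayed formulas give $c_j\ge1/4$.

Suppose $T_n$ is efficient at such an $\eta$. Then $f_n(\eta)\to0$. By the third property, for each rational $r>0$ there is a neighborhood of $\eta$ on which $|f_n|\le r$ for all large $n$.

Take a large $j$ as in the second property. Form $\rho_k$ from $\eta$ by moving mass $1/j$ from $(j,0)$ to $(j,k)$. All the $\rho_k$ lie in this neighborhood. With $n=j^216^k$, the law $P_{\beta,\rho_k}$ is within total variation distance $p_{jk}/j=1/(jn)$ of

$$Q_n=P_{\beta,\eta}+n^{-1/2}\{\delta_{(j,1)}-\delta_{(j,0)}\},$$

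where the point masses are on the sample space.

By Le Cam's third lemma, $\sqrt n(T_n-\beta)$ converges to $N(c_j/I,1/I)$ under $Q_n^n$. Letting $k\to\infty$, we obtain

$$r\ge\int\arctan\,dN\{1/(4I),\,1/I\}-\pi/j.$$

The integral is positive. Taking $r$ small and then $j$ large gives a contradiction. ∎

### A.10. Proof of Corollary 3

Condition C3 holds because (1.2) is a finite mixture of families that are differentiable in quadratic mean.

Choose odd, compactly supported $C^1$ functions $a_j$ whose span is uniformly dense in the odd continuous functions vanishing at infinity. Scale them so that

$$\sup|a_j|+\sup|a_j'|+\int|a_j'|\le2^{-j-1}.$$

Let $\boldsymbol\psi_b$ have the coordinates (6.1). Then (i) holds, $|\boldsymbol\psi_b|\le1$, and $\sup_x|\boldsymbol\psi_b(x)-\boldsymbol\psi_\beta(x)|=O(|b-\beta|)$. So (A.2) and (A.3) hold at every $(\beta,\eta)$, with $e_n=n^{-1/4}$.

Let $\chi\in\Psi_\beta$, or let $\chi\in\Lambda^\perp$ with $\eta>0$. In both cases $E(\chi\mid Z=z)=0$ for almost every $z>0$. Hence $\chi(\mu+z)+\chi(\mu-z)$ is almost everywhere constant, and $\chi(x)=a(x-\mu)-Ea(X-\mu)$ for an odd function $a$. As $a^2$ is even, $a$ is square integrable under the symmetrized law of $X-\mu$. It is therefore an $L^2$ limit of combinations of the $a_j$. This proves (ii), and also $G=I$ when $\eta>0$.

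For the preliminary estimator, use the rule of A.7 with the Kolmogorov distance and $H_m=\{W\le m\}$. With probability tending to one, the selected point lies in a fixed $\mathcal M_m$, and its law is within $2n^{-1/4}$ of $P=P_{\beta,\eta}$.

Suppose $(b_i,\rho_i)\in\mathcal M_m$ and $P_{b_i,\rho_i}\to P$. Along a subsequence, $b_i\to b$ and $\sqrt{\rho_i}\to\sqrt\rho$, weakly in the Sobolev space and locally uniformly. Then (1.2) at $(b,\rho)$ is the density of $P$. This forces $\int\rho=1$, so $\rho\in H$ and $b=\beta$. Thus $\widetilde\beta$ is consistent.

Finally, integration by parts gives

$$|P\boldsymbol\psi_{\widetilde\beta}|=|(P-P_{\widetilde\beta,\widetilde\eta})\boldsymbol\psi_{\widetilde\beta}|\le2n^{-1/4}$$

with probability tending to one. Also $P\boldsymbol\psi_b=(P-P_{b,\eta})\boldsymbol\psi_b=-D(b-\beta)+o(|b-\beta|)$, with $D$ injective. Hence $\widetilde\beta-\beta=O_P(n^{-1/4})$, and the proofs in A.4 and A.6 apply. ∎
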